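# Differentially Private Longest Increasing Subsequence over All Windows of a Stream: Nearly Tight Bounds under Approximate Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The length of the longest increasing subsequence (LIS) measures the upward trend of a data stream. Bonomi and Xiong release it under event-level differential privacy within a logarithmic factor, for prefixes or for windows of one fixed width. We give one online mechanism that answers all windows of all widths. The stream has a known length $T$, uses an alphabet of size $N$, and does not depend on the outputs. Under $(\varepsilon,\delta)$-privacy with constant $\varepsilon$ and $\delta>0$, a window with $n$ symbols and LIS length $\ell$ has purely additive error $\tilde O(\min\{\ell^{1/5},(n/\ell)^{1/2}\})$, where $\tilde O$ hides powers of $\log(TN/\delta)$. This is at most $\tilde O(T^{1/7})$, and at most $\eta\ell+\tilde O(\eta^{-1/4})$ for every $\eta\in(0,1]$. For polynomial $N\ge T$ and inverse-polynomial $\delta$, we prove that these exponents are optimal, even for offline mechanisms. Under pure privacy we obtain error $\tilde O(\min\{\ell^{1/2},n/\ell\})$, which we do not show to be tight.

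## 1 Introduction

Prices, meter readings and medical measurements arrive as streams. An analyst may want to know whether such a stream is rising, while its individual values must stay confidential. The LIS length is a natural statistic for this purpose, since changing one value changes it by at most one.

Bonomi and Xiong [4] studied its continual release under $\varepsilon$-differential privacy. Their main utility result [4, Theorem 11] estimates a prefix within a factor $\log T$ and an additive term $O(\varepsilon^{-1}\log^{3/2}T)$. They prove a similar result for a sliding window of fixed width [4, Theorem 17]. For prefixes, later work reduces the factor to $1+\eta$ with additive error $\tilde O(1/(\eta\varepsilon))$ [12, 13].

An analyst rarely knows beforehand when a trend starts or how long it lasts. We therefore require, at each time $t$, an estimate for *every* window that ends at $t$. There are $\Theta(T^2)$ windows, one symbol can affect a constant fraction of them, and the set that it affects depends on the private data.

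**Our Contributions.** Let $0<\varepsilon\le1$, and let the stream be fixed in advance, with known length $T$. Write $n$ for the length of a window and $\ell$ for its LIS length. The upper bounds hold for all windows simultaneously with probability $1-\beta$. They hide powers of $\log(TN/(\beta\delta))$, with $\delta$ omitted under pure privacy.

- For $\delta>0$, we give an online $(\varepsilon,\delta)$-private mechanism with additive error
$$\tilde O(1/\varepsilon)\cdot\Big(1+\min\big\{(\varepsilon\ell)^{1/5},\ (n/\ell)^{1/2}\big\}\Big)$$
(Theorems 10 and 13). For constant $\varepsilon$ this is $\tilde O(T^{1/7})$. It is also at most $\eta\ell+\tilde O(\eta^{-1/4}/\varepsilon)$ for all $\eta\in(0,1]$ at once.
- We prove a lower bound of the same form when $\delta\le\varepsilon/11$, $N\ge\ell$, and $\varepsilon\ell$ and $n/\ell$ exceed a constant (Theorem 15). This determines the optimal error up to the hidden logarithmic factors.
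- Under pure privacy, the model of [4], we obtain error $\tilde O(1/\varepsilon)(1+\min\{(\varepsilon\ell)^{1/2},n/\ell\})$. This replaces the logarithmic factor of [4] by $1+\eta$ on all windows, with additive error $\tilde O(1/(\eta\varepsilon))$.

The mechanisms store the stream and run in time polynomial in $T$ and $N$. We have not optimized the logarithmic factors, which are larger than those in [4].

Section 2 reviews earlier work, and Section 3 gives the model and a baseline. Section 4 builds a private oracle for window queries, which Section 5 uses to answer all windows. Section 6 proves the lower bound. Sections 7 and 8 summarize the results and the open questions.

## 2 Related Work

We group the closest results into three categories and indicate which ideas we borrow.

**Continual Statistics.** Private continual counting uses the binary tree mechanism [5, 8]. Fichtenberger, Henzinger and Ost [12] apply counters to the increments of a statistic, and they track monotone statistics with geometric thresholds. Gogate, Tomashevsky and Zhou [13] extend the threshold method to small-space algorithms, including one for the LIS of prefixes. Li, Wang and Ye [16] give a threshold mechanism for vector streams whose additive term grows as $\eta^{-1/2}$ under approximate privacy. Blocki et al. [3] release a single LIS estimate for a stream or a sliding window. Epasto et al. [10] treat continual release for windows of a fixed width. We know of no earlier tight bound for the LIS of all windows.

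**Private Distances.** Fan, Liu and Zou [11] release distances in a weighted graph by privately selecting edges that lie on nearly optimal paths for many queries. The remaining queries then have low sensitivity. With the refinement of Tofighi Mohammadi and Ebrahimi [19], this gives error $\tilde O(k^{1/4})$ for the $k$ pairs of a terminal set. Our hubs follow the same principle. Their selection needs all the data and all the queries in advance. Ours is online, and its cost depends only on the number of queries whose answers could not be predicted.

The lower bound of [19] uses bit-reversal paths and restricted invertibility. Such paths also appear as consistent digital segments [6]. Lemma 17 is a version of their argument. Our exponents come from realizing these paths in a short stream with a small LIS.

**Accounting and Online Techniques.** Paying only for wrong predictions is the principle of private multiplicative weights [14]. Charging an individual only for the queries that it affects is due to Kaplan, Mansour and Stemmer [15]. Lemma 7 is a form of the target charging of Cohen and Lyu [7]. Our hub weights adapt the online set cover algorithm of Alon et al. [2]. Lemma 1 is the classical monotonicity of Hammersley's process [1], and identity (3) is a case of Tiskin's representation of substring LIS by dominance counts [18].

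## 3 Preliminaries

Let $\sigma=\sigma(1)\cdots\sigma(T)$ be a stream over $\Sigma=\{0,\dots,N-1\}$, with $T\ge2$. The window $W=(s,t]$ consists of positions $s+1,\dots,t$, and $|W|=t-s$. We write $h(W)=h(s,t)$ for the length of its longest strictly increasing subsequence, with $h(s,s)=0$. An *all-window mechanism* outputs estimates $\hat h(s,t)$ for all $s<t$ as soon as it has read $\sigma(t)$.

**Exact Solution.** Patience Sorting [1] maintains a set of pile tops, initially empty. To *insert* $x$, it removes the least element that is at least $x$, if there is one, and then adds $x$. The size of the set is the LIS length of the inserted sequence.

**Lemma 1 (Coupling).** *If $S\subseteq U$ and the same symbol is inserted into both sets, then the inclusion is preserved and $|U|-|S|$ does not increase.*

*Proof.* If the element removed from $U$ lies in $S$, it is also the element removed from $S$. This preserves the inclusion. A set grows, by one, exactly when all its elements are below the new symbol, and otherwise it keeps its size. Hence $S$ grows whenever $U$ does. □

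Comparing the runs started at times $s\le s'$, we obtain for every $t>s'$
$$0\le h(s,t)-h(s,t-1)\le h(s',t)-h(s',t-1)\le1.\tag{1}$$

### 3.1 Differential Privacy

**Definition 2 (Differential Privacy [5, 8]).** Two streams are *neighbors* if they differ in one position. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-private if
$$\Pr[\mathcal M(\sigma)\in S]\le e^\varepsilon\Pr[\mathcal M(\sigma')\in S]+\delta$$
for all neighbors $\sigma,\sigma'$ and all sets $S$ of complete output sequences. The case $\delta=0$ is *pure* privacy, or $\varepsilon$-privacy.

Throughout, $\varepsilon\in(0,1]$, $\delta\in[0,1/2]$ and $\beta\in(0,1/2]$. Put
$$\Gamma=\lceil K\ln(TN/(\beta\delta))\rceil,$$
omitting $\delta$ when it is zero, where $K$ is a sufficiently large absolute constant. The notation $\tilde O$ hides a fixed power of $\Gamma$. A probability is *negligible* if it is at most $T^{O(1)}e^{-\Gamma}$, with an exponent independent of $K$. For large $K$, any sum of $T^{O(1)}$ negligible probabilities is below $\beta$, and below $\delta$ if $\delta>0$.

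**Statistical tools.** We use the following standard facts; see [9] for the first three.

- Adding independent $\mathrm{Lap}(\Delta b)$ noise to a vector of $\ell_1$-sensitivity $\Delta$ is $(1/b)$-private. Also, $\Pr[|\mathrm{Lap}(b)|>\Gamma b]=e^{-\Gamma}$.
- Under adaptive sequential composition, the privacy parameters add.
- AboveThreshold draws one threshold from $\mathrm{Lap}(2b)$. It adds fresh $\mathrm{Lap}(4b)$ noise to adaptively chosen queries of sensitivity one and stops at the first noisy value that exceeds the threshold. It is $(1/b)$-private.
- By Ville's inequality, a nonnegative supermartingale that starts at $1$ ever reaches $e^\Gamma$ with probability at most $e^{-\Gamma}$.

We also need a special case of a theorem of Spielman and Srivastava.

**Theorem 3 (Restricted Invertibility [17]).** *Let $P$ be an orthogonal projection of rank $r$ on $\mathbb R^d$. There is a set $S$ of at least $\lfloor r/4\rfloor$ coordinates such that $\|Px\|_2^2\ge\frac r{4d}\|x\|_2^2$ for every $x$ supported on $S$.*

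### 3.2 Windows with a Common Endpoint: A Baseline Approach

Fix a time $c$ and a set $V\subseteq\Sigma$, and ignore the symbols outside $V$. The *left table* lists the LIS lengths of $(s,c]$ for all $s\le c$. The *right table* lists those of $(c,t]$ for all $t\ge c$. These tables are our basic subroutine.

**Lemma 4 (Tables).** *Either table can be released $(1/b)$-privately by adding Laplace noise, the right table online. If each noise variable is at most $\Gamma$ times its scale in absolute value, every entry has error at most $5\Gamma^3b$.*

*Proof.* Consider the right table and neighbors that differ at $p>c$. Let $S$ be the set of pile tops just before $p$, and let $U=S\cup\{\sigma(p),\sigma'(p)\}$. After position $p$, the sets of the two runs are contained in $U$, and each has at least $|U|-2$ elements.

Continue to insert the remaining symbols from $V$ into all three sets. By Lemma 1, each of the two size deficits relative to $U$ is nonincreasing and lies in $[0,2]$. The difference between the two tables therefore has total variation at most $4$ after $p$, and it jumps by at most $1$ at $p$. So the vector of increments of the table has $\ell_1$-sensitivity at most $5$.

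Add $\mathrm{Lap}(5\Gamma b)$ to the sum of the increments over each dyadic interval, as in [5, 8]. Each increment occurs in at most $\Gamma$ sums, and each table entry is recovered from at most $\Gamma$ completed sums. This proves both claims. For the left table, reverse time and the order of $\Sigma$. □

One could release a right table at every $a$-th time and round the start of each window, at a cost of at most $a$. For constant $\varepsilon$, the best choice of $a$ gives error $\tilde O(T^{1/2})$ under pure privacy, or $\tilde O(T^{1/3})$ with advanced composition [9]. The next two sections improve both exponents.

## 4 Hub Mechanism

This section builds an oracle for a block $(s_0,t_0]$ of the stream. A caller submits at most $Q=T^{O(1)}$ adaptively chosen queries $(W,u)$. Here $W$ is a window of the block that has already arrived, and $u$ is a guess for $h(W)$. The oracle spends privacy only when both the guess and its own estimate are too low.

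A *hub* is a pair $z=(c,v)$ in $Z=\{s_0,\dots,t_0\}\times\Sigma$. Let $A_z$ be the left table at $c$ for values at most $v$, and let $B_z$ be the right table at $c$ for values above $v$. For $W=(s,t]$ with $s\le c\le t$, define
$$\mathrm{gap}_z(W)=h(W)-A_z(s)-B_z(t)\ge0.$$
For other windows set the gap to $\infty$. A finite gap has sensitivity at most $2$. We will use the following property:
$$\text{if a longest increasing subsequence of }W\text{ uses position }p,\text{ then }\mathrm{gap}_{(p,\sigma(p))}(W)=0.\tag{2}$$

The oracle has positive integer parameters $k,R$ and two modes.

- In *approximate mode*, $k=R^2$ and $b=\Gamma^2\sqrt R/\varepsilon$.
- In *pure mode*, $R=1$ and $b=4(k+1)/\varepsilon$.

In both modes, put
$$\lambda=\frac1{16R\Gamma},\qquad \zeta=\Gamma^2b,\qquad \theta=12\Gamma^3b,\qquad E=13\Gamma^3b,\qquad \varphi_z(W)=e^{-\mathrm{gap}_z(W)/\zeta}.$$
Each hub has a hidden *load* $q_z$, initially $0$, and a *weight* $x_z=e^{\min\{\lambda q_z,\Gamma\}}/|Z|$. Initially no hub is open.

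**Algorithm 1 (Hub Mechanism), on query $(W,u)$ with $W=(s,t]$.**

1. Let $u^*$ be the maximum of $u$ and of the released values $\tilde A_z(s)+\tilde B_z(t)$, over all open hubs $z=(c,v)$ with $s\le c\le t$.
2. Test whether $h(W)-u^*-\theta$ is positive. In approximate mode, first add fresh $\mathrm{Lap}(b)$ noise. In pure mode, use $(1/b)$-private AboveThreshold, restarted after each positive test.
3. If the test is negative, the query is *free*: return $u^*$. Otherwise it is *paid*, and we continue.
4. For every $z$, compute $\omega_z=x_z(e^{\lambda\varphi_z(W)}-1)$, and then increase $q_z$ by $\varphi_z(W)$.
5. Draw at most one hub, choosing $z$ with probability $\omega_z/\max\{1,4\sum_{z'}\omega_{z'}\}$. If the hub is new, open it and release its two tables by Lemma 4.
6. Return $h(W)+\mathrm{Lap}(b)$.

After a query, the oracle halts in approximate mode if more than $R+\Gamma$ draws have produced a hub. It halts in pure mode if more than $k$ queries have been paid.

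**Algorithm Description.** Say that $z$ *covers* $W$ if $\mathrm{gap}_z(W)\le\Gamma^3b$. Otherwise $\varphi_z(W)\le e^{-\Gamma}$. An open hub gives a good estimate for every window that it covers. A hub's weight grows exponentially in its load. Thus a symbol that affects many paid queries soon causes the windows depending on it to be covered.

**Load Analysis.** Fix the stream and the caller. Let $\mathcal G$ be the event that the following hold throughout the execution.

- (G1) Every Laplace variable is at most $\Gamma$ times its scale in absolute value.
- (G2) For every window $W$, if the draws so far gave total probability at least $\Gamma$ to hubs covering $W$, then an open hub covers $W$.
- (G3) The number of draws that produced a hub is at most $\Gamma$ plus twice the total probability given to hubs so far.

The event $\mathcal G$ fails with negligible probability. For (G1) this is a union bound. For (G2), let $p_i$ be the conditional probability that draw $i$ produces a hub covering $W$. Since $(1-p)e^p\le1$, the process $\mathbf 1[\text{no such hub yet}]\exp(\sum_ip_i)$ is a supermartingale. For (G3), let $p_i$ be the conditional probability that draw $i$ produces any hub, and let $X$ count these successes. Then $\exp(X-2\sum_ip_i)$ is a supermartingale. Ville's inequality applies in both cases.

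**Lemma 5 (Load Bound).** *On $\mathcal G$, every paid query has $\sum_z\omega_z\le1/(4R)$, and at all times $q_z\le\Gamma/\lambda=16R\Gamma^2$ for every $z$.*

*Proof.* We use induction over the paid queries. Let $W$ be the current one. By the induction hypothesis, neither the minimum in $x_z$ nor the denominator in step 5 has had any effect so far. Hence $x_z-1/|Z|$ is the total probability given to $z$ in earlier draws. In particular $\sum_zx_z\le1+Q$.

The noise in a test is at most $6\Gamma b$, so a paid query satisfies $h(W)>u^*+11\Gamma^3b$. An open hub covering $W$ would give $u^*\ge h(W)-\Gamma^3b-10\Gamma^3b$. Therefore no open hub covers $W$, and (G2) yields
$$\sum_{z\text{ covers }W}x_z\le\Gamma+1.$$
Since $\omega_z\le2\lambda\varphi_z(W)x_z$, we get
$$\sum_z\omega_z\le2\lambda\big(\Gamma+1+(1+Q)e^{-\Gamma}\big)\le4\lambda\Gamma=\frac1{4R}.$$

Now fix $z$. If it covers no paid query so far, including the current one, then $q_z\le Qe^{-\Gamma}\le1$. Otherwise consider the latest paid query that it covers. Just before that query, $x_z\le\Gamma+1$. Since then, $q_z$ has grown by at most $1+Qe^{-\Gamma}\le2$. Hence $\lambda q_z\le\ln|Z|+\ln(\Gamma+1)+2\lambda\le\Gamma$. □

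**Privacy Analysis.** The *transcript* consists of the test outcomes, the draws, the noisy sums of the tables and the paid answers. Because the stream is fixed, we may treat all the noisy sums of a hub, including future ones, as revealed when it opens. The online outputs are a function of this transcript. The two tables of a hub read disjoint positions, so together they are $(1/b)$-private.

**Lemma 6 (Privacy of a Draw).** *Given any earlier transcript, step 5 is $(1/b)$-private.*

*Proof.* The transcript fixes the list of paid windows. Between neighbors, each $\varphi_z(W)$, and hence each $q_z$, changes by a factor within $e^{\pm2/\zeta}$. Thus $\min\{\lambda q_z,\Gamma\}$ changes by at most $4\Gamma/\zeta$. The derivative of $\ln(e^x-1)$ with respect to $\ln x$ is at most $2$ on $(0,1]$, so $e^{\lambda\varphi_z(W)}-1$ changes by a factor within $e^{\pm4/\zeta}$.

Consequently $\omega_z$ and the denominator in step 5 each change by a factor within $e^{\pm8\Gamma/\zeta}$. The probability of each hub changes by a factor within $e^{\pm16/(\Gamma b)}$, which is within $e^{\pm1/b}$. The probability of drawing no hub is at least $3/4$ on both streams and changes by at most $(e^{1/b}-1)/4\le1/(2b)$. Its ratio is therefore also within $e^{\pm1/b}$. □

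**Lemma 7 (Charging).** *Let $e^{-1/b}\le dP/dP'\le e^{1/b}$, and let $\mathcal C$ be an event whose complement has at most one outcome. If $1\le\kappa\le b/10$ and $\tau=64\kappa^2/b^2$, then*
$$\mathbb E_P\big[(dP/dP')^\kappa e^{-\tau\mathbf 1_{\mathcal C}}\big]\le1.$$

*Proof.* Let $X=dP'/dP-1$ and $p=P(\mathcal C)$. Then $\mathbb EX=0$ and $|X|\le2/b$. Outside $\mathcal C$ the variable $X$ is constant, so
$$\mathbb E[|X|\mathbf 1_{\mathcal C^c}]=|\mathbb E[X\mathbf 1_{\mathcal C}]|\le2p/b.$$
Hence $\mathbb EX^2\le8p/b^2$. Taylor's theorem gives $(1+X)^{-\kappa}\le1-\kappa X+2\kappa^2X^2$ in this range. Also $(1+X)^{-\kappa}\ge1/2$ and $1-e^{-\tau}\ge\tau/2$. The expectation in the lemma is thus at most $1+16\kappa^2p/b^2-\tau p/4=1$. □

**Theorem 8 (Hub Mechanism Privacy).** *For every caller, Algorithm 1 is $\varepsilon$-private in pure mode, and $(\varepsilon,\delta')$-private with negligible $\delta'$ in approximate mode.*

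*Proof.* Pure mode uses at most $k+1$ runs of AboveThreshold, and at most $k+1$ each of draws, table pairs and paid answers. Each is $(1/b)$-private, so the total is $4(k+1)/b=\varepsilon$.

For approximate mode, fix neighbors $\sigma,\sigma'$ that differ at $p$, and run the oracle on $\sigma$. Call $W$ *affected* if $h(W)$ differs between the two streams. Assign one *charge* to each of the following:

- a positive test on an affected window;
- a paid answer on an affected window;
- a draw that produces a hub;
- the release of a pair of tables.

Tests and answers on unaffected windows have the same conditional law on both streams. Lemma 7 applies to every other step, with $\mathcal C$ the event that the step is charged. Let $\mathcal L$ be the log-likelihood ratio of the transcript and $\nu$ the number of charges. Take $\kappa=2\Gamma/\varepsilon\le b/10$. Then $\exp(\kappa\mathcal L-\tau\nu)$ is a supermartingale. So, except with probability $e^{-\Gamma}$,
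$$\mathcal L\le\frac{64\kappa\nu}{b^2}+\frac\varepsilon2.$$

It remains to bound $\nu$. Let $W$ be affected. If its LIS is longer in $\sigma$, then every longest subsequence in $\sigma$ uses $p$, and $(p,\sigma(p))$ has gap zero by (2). Otherwise, delete position $p$ from a longest subsequence in $\sigma'$. What remains is a longest subsequence in $\sigma$, and it shows that $(p,\sigma'(p))$ has gap zero in $\sigma$.

Each paid affected query therefore adds $1$ to the load of one of these two hubs. On $\mathcal G$ there are at most $32R\Gamma^2$ such queries, by Lemma 5. With the halting rule, this gives
$$\nu\le64R\Gamma^2+2(R+\Gamma+1)\le70R\Gamma^2.$$
Hence $\mathcal L\le8960\varepsilon/\Gamma+\varepsilon/2\le\varepsilon$ except with negligible probability. This implies the stated privacy. □

**Utility Analysis.** In approximate mode the error of the oracle is $E=\tilde O(k^{1/4}/\varepsilon)$, and in pure mode it is $E=\tilde O(k/\varepsilon)$.

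**Theorem 9 (Hub Mechanism Utility).** *On $\mathcal G$, every query $(W,u)$ preceded by at most $k$ paid queries is answered. Its answer $a$ satisfies*
$$h(W)-E\le a\le\max\{u,\ h(W)+E\},$$
*and the query is paid only if $h(W)>u$. In particular, the guess $u=0$ gives error at most $E$.*

*Proof.* In approximate mode, Lemma 5 and (G3) show that at most $2k/(4R)+\Gamma\le R+\Gamma$ draws have produced a hub. So in neither mode has the oracle halted.

For a free query, $h(W)\le u^*+\theta+6\Gamma b\le u^*+E$. Since gaps are nonnegative, $u^*\le\max\{u,h(W)+10\Gamma^3b\}$. For a paid query, the error is at most $\Gamma b$, and $h(W)\ge u^*+\theta-6\Gamma b>u$. □

## 5 Decomposition Framework

We now answer all windows with few paid queries. We first group the windows by their length and their approximate LIS length. Put $\varepsilon'=\varepsilon/\Gamma^2$ and $e_0=5\Gamma^3/\varepsilon'$.

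For each power of two $n\le T$ and each multiple $c$ of $n$ in $[0,T)$, create the block $(s_0,t_0]=(c-n,c+2n]\cap(0,T]$. Release its *cut tables* $\tilde h(\cdot,c)$ and $\tilde h(c,\cdot)$ by Lemma 4, with $V=\Sigma$ and $b=1/\varepsilon'$. For each power of two $L\le4T$, the block also has its own oracle with privacy parameter $\varepsilon'$. The oracles use pure mode if $\delta=0$ and approximate mode otherwise.

**Algorithm 2 (All Windows), at time $t$, for each $s<t$.**

1. Let $n$ be the power of two with $n\le t-s<2n$, and let $c$ be the least multiple of $n$ with $c\ge s$. Then $s\le c<t$, and $(s,t]$ lies in the block of $(n,c)$.
2. Compute $r=\tilde h(s,c)+\tilde h(c,t)$. If $r<4e_0$, output $r$.
3. Otherwise let $L$ be the power of two with $L\le r<2L$. Answer through the oracle of $(n,c,L)$, using the procedure of Section 5.1 or Section 5.2. If that oracle does not exist or has halted, output $0$.

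Each oracle uses just one of the two procedures, namely the one with the smaller error bound. This choice depends only on public parameters.

**Privacy Analysis.** The two procedures access the data only through the cut tables and their own oracle.

**Theorem 10 (Framework Privacy).** *Algorithm 2 is $(\varepsilon,\delta)$-private, including when $\delta=0$.*

*Proof.* For each $n$, a position lies in at most three blocks. Each block has one pair of cut tables and $O(\log T)$ oracles. Thus at most $\Gamma^2$ components read a given position. Regard the cut tables as released first, followed by the transcript of each oracle in turn. Lemma 4, Theorem 8 and sequential composition give the claim. □

From now on, assume that the cut tables have error at most $e_0$ and that every oracle satisfies $\mathcal G$. This has probability at least $1-\beta$. For a window with $\ell=h(s,t)$ we have $\ell\le h(s,c)+h(c,t)\le2\ell$, so
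$$\ell-2e_0\le r\le2\ell+2e_0.$$
A window answered in step 2 therefore has error $O(e_0)$. A window that reaches step 3 satisfies $L/4\le\ell\le3L$.

### 5.1 Long Subsequences

This procedure submits each window with guess $0$ and outputs the answer. Let $D=\lceil192\Gamma^2n/L\rceil$. Use $R=D$ in approximate mode and $R=1$ in pure mode, with $k=RD$ in both.

**Lemma 11 (Long Subsequence Error).** *At most $k$ queries are paid. The error is $\tilde O(1/\varepsilon)(1+\sqrt{n/L})$ in approximate mode and $\tilde O(1/\varepsilon)(1+n/L)$ in pure mode.*

*Proof.* Consider the at most $3n$ hubs $(p,\sigma(p))$ with $p$ in the block. By (2), each paid window adds at least $L/4$ to their total load. By Lemma 5, that total is at most $48nR\Gamma^2$. So at most $RD=k$ queries are paid, and Theorem 9 bounds the error by $E$. □

### 5.2 Short Subsequences

When $L$ is small, most answers can be predicted from a few others. For each $j>c$ with $h(c,j)>h(c,j-1)$, create a *point* $(\pi(j),j)$. Here $\pi(j)$ is the least $s\in[s_0,c]$ with $h(s,j)>h(s,j-1)$. Let the *mass* $\mu$ of a rectangle be the number of points in it. By (1), for $s_0\le s\le c\le t$,
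$$h(s,t)=h(s,c)+\mu\big([s_0,s]\times(c,t]\big).\tag{3}$$
There are exactly $h(c,t)$ points with $j\le t$. For integer intervals $(i,i']\subseteq[s_0,c]$ and $(j,j']\subseteq(c,t]$, identity (3) gives
$$\mu\big((i,i']\times(j,j']\big)=\big[h(i',j')-h(i',j)\big]-\big[h(i,j')-h(i,j)\big].\tag{4}$$
The second bracket is omitted when $i<s_0$.

**Algorithm Description.** The procedure stores estimated masses of some products of dyadic intervals. It uses $R=\lceil(\varepsilon'L)^{2/5}\rceil$ and $k=R^2$ in approximate mode, and $k=\lceil(\Gamma\varepsilon'L)^{1/2}\rceil$ in pure mode. In both modes,
$$E\ge e_0\qquad\text{and}\qquad kE\ge15\Gamma^4L.\tag{5}$$
A window $W=(s,t]$ is processed as follows.

1. Partition $[s_0,s]\times(c,t]$ into at most $\Gamma^2$ dyadic rectangles.
2. Let $u$ be $\tilde h(s,c)+6\Gamma^2E$ plus the estimates of those rectangles of the partition that are stored. Submit $(W,u)$ and output the answer.
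3. If that query was paid, estimate and store all the remaining rectangles of the partition. To do so, submit the nonempty windows in (4) with guess $0$.

All windows submitted in step 3 end by time $t$, so the procedure is online.

**Lemma 12 (Short Subsequence Error).** *At most $k$ queries are paid. The error is $\tilde O(1/\varepsilon)(1+(\varepsilon L)^{1/5})$ in approximate mode and $\tilde O(1/\varepsilon)(1+(\varepsilon L)^{1/2})$ in pure mode.*

*Proof.* Consider the execution up to and including the $(k+1)$-st paid query, if there is one. Theorem 9 applies to all these queries, so each stored mass has error at most $4E$. Let $U$ be the true total mass of the unstored rectangles in the partition for $W$. By (3),
$$h(W)-U+\Gamma^2E\le u\le h(W)+11\Gamma^2E.$$
The output in step 2 thus has error at most $11\Gamma^2E$.

If the query in step 2 is paid, then $h(W)>u$, so $U>\Gamma^2E$. Some unstored rectangle then has mass greater than $E$, and step 3 stores it. Different paid queries in step 2 therefore have different such rectangles.

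Every window sent to this oracle has $h(c,t)\le3L$. So all the rectangles ever used together contain at most $3L$ distinct points. Each point lies in at most $\Gamma^2$ dyadic rectangles, and hence at most $3\Gamma^2L/E$ of the rectangles have mass greater than $E$. Each paid query in step 2 causes at most $4\Gamma^2$ further queries. The number of paid queries is thus at most $15\Gamma^4L/E$, which is at most $k$ by (5).

Hence there is no $(k+1)$-st paid query, and the bound $11\Gamma^2E$ holds throughout. Substituting the parameters gives the stated errors. □

### 5.3 Combining the Two Cases

**Utility Analysis.** We can now state the main upper bound.

**Theorem 13 (Framework Utility).** *For every fixed stream, with probability at least $1-\beta$, Algorithm 2 answers every window $W$, with $\ell=h(W)$, within*
$$|\hat h(W)-\ell|\le\tilde O(1/\varepsilon)\cdot
\begin{cases}
1+\min\{(\varepsilon\ell)^{1/5},\ (|W|/\ell)^{1/2}\}&\text{if }\delta>0,\\[2pt]
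1+\min\{(\varepsilon\ell)^{1/2},\ |W|/\ell\}&\text{if }\delta=0.
\end{cases}$$

*Proof.* Windows answered in step 2 have error $\tilde O(1/\varepsilon)$. All others have $L=\Theta(\ell)$ and $n\le|W|$, and they receive the better of the bounds in Lemmas 11 and 12. □

**Corollary 14 (Additive and Relative Error).** *On the same event, for every window $W$ and every $\eta\in(0,1]$, the error is at most*
$$\min\Big\{\tilde O\big((1+(\varepsilon|W|)^{1/7})/\varepsilon\big),\ \ \eta h(W)+\tilde O\big(\eta^{-1/4}/\varepsilon\big)\Big\}$$
*if $\delta>0$. If $\delta=0$, the same holds with the exponents $1/3$ and $-1$ in place of $1/7$ and $-1/4$.*

*Proof.* Bound the minimum in Theorem 13 by a weighted geometric mean. The weights are $5/7$ and $2/7$ if $\delta>0$, and $2/3$ and $1/3$ if $\delta=0$. This gives the first bound.

For the second, let $F$ be the hidden logarithmic factor and $x=\varepsilon\ell$. Use $Fx^{1/5}\le\eta x+F^{5/4}\eta^{-1/4}$ and $Fx^{1/2}\le\eta x+F^2/\eta$. □

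**Space and Time Analysis.** There are $T^{O(1)}$ queries, and each oracle has at most $(T+1)N$ hubs. Every gap is computed by Patience Sorting. Space and time are therefore polynomial in $T$ and $N$, counting real arithmetic and sampling at unit cost.

## 6 Lower Bound

We show that the bound for $\delta>0$ in Theorem 13 cannot be improved beyond logarithmic factors.

**Theorem 15 (Lower Bound).** *There are absolute constants $c_0,C_0>0$ with the following property. Let $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon/11$. Let $\ell$ be an integer with $\varepsilon\ell\ge C_0$, $T/\ell\ge C_0$ and $N\ge\ell$. Consider any $(\varepsilon,\delta)$-private mechanism that estimates all windows, even after reading the whole stream. On some stream, with probability greater than $1/10$, its error exceeds*
$$\frac{c_0}{\varepsilon\log^2T}\min\big\{(\varepsilon\ell)^{1/5},\ (T/\ell)^{1/2}\big\}$$
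*on some window $W$ with $|W|\ge T/8$ and $\ell/12\le h(W)\le\ell$.*

The theorem applies to shorter windows by restricting the mechanism to a prefix of the stream.

**Construction.** Let $m$ be the largest power of two with $2m\le T/\ell$ and $9m^{5/2}\sqrt{\ln m}\le\varepsilon\ell$. By choosing $C_0$ large, we may assume that $m$ exceeds any required constant. Put
$$g=\lfloor1/\varepsilon\rfloor,\qquad C=\Big\lfloor\frac{\ell}{3gm^2}\Big\rfloor\ge\sqrt{6m\ln m},\qquad H=3gCm.$$

Take a grid with columns $x\in\{1,\dots,2m\}$ and rows $y\in\{0,\dots,m-1\}$. Let $\rho(y)$ be obtained by reversing the $\log_2m$ binary digits of $y$. Each cell holds a private bit $\xi_{x,y}$ and has weight
$$w(x,y)=g\big(C(2m-\rho(y))+\xi_{x,y}\big)\le H.$$
Encode the cell by a run of $g(C(2m-\rho(y))+1)$ symbols, of which the $i$-th is $yH+\min\{i,w(x,y)\}-1$. Flipping a bit changes exactly $g$ symbols. All symbols are smaller than $mH\le\ell$.

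A column lists its runs in decreasing order of $y$, using at most $mH\le\lfloor T/(2m)\rfloor$ symbols. Pad it to length $\lfloor T/(2m)\rfloor$ by prepending copies of its first symbol, which is public. The stream lists the columns in order and is completed to length $T$ with zeros.

For $0\le s<m$ and $m/2<d\le m$, let $W_{s,d}$ be the window formed by columns $s+1,\dots,s+d$. A *chain* is a set of cells that is strictly increasing in both coordinates. Then $h(W_{s,d})$ is the maximum weight of a chain in these columns. Indeed, every chain gives an increasing subsequence of that length. Conversely, an increasing subsequence uses at most one row from each column. Its length within a row is at most the largest weight among the cells that it visits there, and these heaviest cells form a chain.

Let $Y_d=\{y:\rho(y)<d\}$. The *canonical chain* $\gamma_{s,d}$ assigns the rows of $Y_d$, in increasing order, to the $d$ columns of the window. We have $|W_{s,d}|\ge T/8$ and
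$$\ell/12\le gCm^2/2\le h(W_{s,d})\le mH\le\ell.$$

For random bits, a margin $C$ of order $\sqrt{m\log m}$ is enough to keep all the canonical chains optimal. This is the step that determines the exponents.

**Lemma 16 (Stable Chains).** *If the bits are independent and uniform, then with probability at least $0.99$ every $\gamma_{s,d}$ has maximum weight in its window.*

*Proof.* Measure weights in units of $g$. A chain with fewer than $d$ cells loses more than $m$ in public weight and gains at most $m$ from the bits, so it is not optimal.

A chain with $d$ cells uses every column and is determined by its row set $Y$. If $j=|Y\setminus Y_d|\ge1$, it loses at least $Cj$ in public weight. The difference between its bit sum and that of $\gamma_{s,d}$ has mean zero and is a signed sum of at most $2m$ independent bits. By Hoeffding's inequality, this difference reaches $Cj$ with probability at most $e^{-C^2j^2/m}\le m^{-6j}$.

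There are at most $m^{2j}$ such sets $Y$ and at most $m^2$ windows. The total failure probability is at most $\sum_{j\ge1}m^{2-4j}\le2/m^2$. □

Let $M$ be the incidence matrix of the $m^2/2$ canonical chains against the $2m^2$ cells. On the event of Lemma 16, $h(W_{s,d})$ equals a public number plus $g(M\xi)_{s,d}$. The next lemma follows the approach of [19].

**Lemma 17 (Invertibility).** *There is a set $S$ of $\Omega(m^2/\log m)$ cells such that $\|Mv\|_2^2=\Omega(m/\log m)\|v\|_2^2$ for all $v$ supported on $S$.*

*Proof.* Each chain has more than $m/2$ cells, so $\operatorname{tr}(M^{\mathsf T}M)\ge m^3/4$. The trace of $(M^{\mathsf T}M)^2$ counts the tuples $(s,d,s',d',y,y')$ such that $\gamma_{s,d}$ and $\gamma_{s',d'}$ share a cell in row $y$ and a cell in row $y'$.

The cell of $\gamma_{s,d}$ in row $y$ lies in column $s+|Y_d\cap[0,y]|$. Hence $s,d,d',y$ determine $s'$. Since $Y_d$ and $Y_{d'}$ are nested, sharing both cells also forces $Y_d\triangle Y_{d'}$ to avoid $(\min\{y,y'\},\max\{y,y'\}]$.

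Suppose that $\Delta=|d-d'|\ge1$. The image of $Y_d\triangle Y_{d'}$ under $\rho$ is an interval of $\Delta$ integers, which contains a dyadic interval of length greater than $\Delta/4$. So $Y_d\triangle Y_{d'}$ contains all rows of some residue class whose modulus is less than $4m/\Delta$. Thus $|y-y'|<4m/\Delta$, which leaves at most $9m/\Delta$ choices for $y'$. It follows that
$$\operatorname{tr}\big((M^{\mathsf T}M)^2\big)\le m^3\Big(m+2\sum_{\Delta=1}^m\frac{9m}\Delta\Big)=O(m^4\log m).$$

The eigenvalues of $M^{\mathsf T}M$ below $m/16$ sum to at most $m^3/8$. By Cauchy–Schwarz, the number of remaining eigenvalues is $r=\Omega(m^2/\log m)$. Let $P$ project onto their eigenspaces, so that $\|Mv\|_2^2\ge(m/16)\|Pv\|_2^2$. Now apply Theorem 3 to $P$. □

*Proof of Theorem 15.* Let $\alpha=c_1\sqrt m/\log m$ for a small constant $c_1$. Suppose that, on each constructed stream, all windows $W_{s,d}$ are answered within $g\alpha$ with probability at least $0.9$.

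Choose $\xi$ uniformly, and give an attacker the output and the bits outside $S$. The attacker picks a bit vector $\hat\xi$ that agrees with the known bits and whose canonical chain weights are all within $g\alpha$ of the answers. If no such vector exists, it guesses arbitrarily.

With probability at least $0.89$, the true vector $\xi$ is a valid choice. In that case $\|M(\xi-\hat\xi)\|_2^2\le2\alpha^2m^2$. Lemma 17 then bounds the number of wrong bits by $O(\alpha^2m\log m)$, which is at most $|S|/100$ for small $c_1$. So the expected fraction of wrong bits in $S$ is at most $0.12$.

On the other hand, flipping one bit changes $g\le1/\varepsilon$ symbols. Applying Definition 2 $g$ times shows that the output is $(1,1/4)$-private with respect to each bit, since $eg\delta\le e/11<1/4$. Fix all the other bits, and let $p_0,p_1$ be the attacker's error probabilities for the two values of a bit in $S$. Then
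$$1-p_0\le ep_1+\tfrac14\qquad\text{and}\qquad1-p_1\le ep_0+\tfrac14.$$
Hence $(p_0+p_1)/2\ge\frac3{4(1+e)}>0.2$, a contradiction.

Finally, $g\ge1/(2\varepsilon)$ and $m=\Omega(\min\{(\varepsilon\ell)^{2/5},T/\ell\}/\log^{1/5}T)$. So $g\alpha$ is at least the stated bound. □

**Corollary 18 (Optimal Trade-off).** *Let $N\ge T$ and $\delta\le\varepsilon/11$, and let $\varepsilon T$ exceed a large constant. Let $0\le\eta\le c_2/\log^2T$ for a small constant $c_2$. Suppose that, on every stream, an $(\varepsilon,\delta)$-private mechanism answers all windows within $\eta h(W)+\alpha$ with probability at least $0.9$. Then*
$$\alpha=\Omega\!\left(\frac{\min\{(\varepsilon T)^{1/7},\ (\eta\log^2T)^{-1/4}\}}{\varepsilon\log^2T}\right),$$
*where the second term of the minimum is infinite if $\eta=0$.*

*Proof.* Let $\ell$ be the largest integer with
$$\varepsilon\ell\le\min\big\{(\varepsilon T)^{5/7},\ (c_0/(2\eta\log^2T))^{5/4}\big\}.$$
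The hypotheses of Theorem 15 hold, and its minimum is attained by $(\varepsilon\ell)^{1/5}$. Thus $\eta\ell+\alpha\ge c_0(\varepsilon\ell)^{1/5}/(\varepsilon\log^2T)$. By the choice of $\ell$, the term $\eta\ell$ is at most half of the right side. □

## 7 Summary of Results

Table 1 compares the guarantees for constant $\varepsilon$. Logarithmic factors are omitted from the additive errors.

**Table 1: Private continual release of the LIS length.**

| Method | Privacy | Windows | Factor | Additive error |
|---|---|---|---|---|
| Binary decomposition [4] | pure | prefixes, or one width | $O(\log T)$ | $1$ |
| Geometric thresholds [12, 13] | pure | prefixes | $1+\eta$ | $\eta^{-1}$ |
| Corollary 14 | pure | all | $1+\eta$ | $\eta^{-1}$ |
| Corollary 14 | pure | all | $1$ | $T^{1/3}$ |
| Corollary 14 | approximate | all | $1+\eta$ | $\eta^{-1/4}$ |
| Corollary 14 | approximate | all | $1$ | $T^{1/7}$ |
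| Lower bound, Corollary 18 | both | all | $1+\eta$, small $\eta\ge0$ | $\min\{\eta^{-1/4},T^{1/7}\}$ |

Suppose that $T\le N\le T^{O(1)}$, that $T^{-O(1)}\le\delta\le\varepsilon/11$, and that $\varepsilon T$ exceeds a large constant. Then the optimal additive error for all windows, at success probability $0.9$, is
$$\tilde\Theta\big(T^{1/7}\varepsilon^{-6/7}\big),$$
both online and offline. For constant $\varepsilon$, the hardest windows of length $n$ have LIS length about $n^{5/7}$. Below that value, few queries suffice to predict the others. Above it, optimal subsequences overlap so much that few hubs cover them.

## 8 Conclusions

We gave one online private mechanism that estimates the LIS length of every window of a fixed stream. Under approximate privacy, and in the parameter range above, its error is optimal up to logarithmic factors as a function of the window length, the LIS length and the permitted relative error.

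Under pure privacy, we only locate the exponent of the additive error between $1/7$ and $1/3$. It also remains to reduce the memory and the logarithmic factors, and to handle streams that depend on earlier outputs.
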